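# Hiding Entire Cost Streams in Online Distributed Optimization: Square-Root Regret with a Polylogarithmic Privacy Budget in a Common Environment

Claude

*Autonomous unpublished manuscript*

**Abstract.** Private algorithms for online distributed optimization usually spend privacy in every round, so protecting a participant's whole stream of $T$ cost functions takes a budget polynomial in $T$. We show that a polylogarithmic budget suffices when the participants face a common environment, even if it changes arbitrarily in every round. In our model, the expected costs are fixed in advance by an adversary, each of $N$ nodes observes its own noisy cost function in full, and the expected costs of any two nodes differ by at most $\zeta$. The network is any time-varying digraph with flooding time $D$. For bounded convex Lipschitz costs in dimension $d$, we give an algorithm whose messages and actions are jointly $\varepsilon$-differentially private with respect to the entire stream of each node. Its regret is $O(N\ell^2(\sqrt{DT}+\zeta T))$, where $\ell=O(d\log T+\log N)$, provided that $N\min\{\varepsilon,\varepsilon^2\}\ge C\ell^{13}$. A condition of order $d\log T$ is necessary. For linear costs on the simplex and $\varepsilon\le1/32$, under the same proviso, we determine the minimax regret up to logarithmic factors. For general convex costs the algorithm is not computationally efficient.

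## 1. Introduction

In online distributed optimization (ODO), the nodes of a network choose actions repeatedly and try to do as well as the best fixed action for the sum of their time-varying costs. Their messages and actions can expose those costs, and differential privacy (DP) is the standard way to limit this exposure.

Hu and Zhang [1] study this problem over time-varying unbalanced digraphs. As in [2–4], Laplace noise is added to every transmitted state. They state an $O(\sqrt T/\varepsilon^2)$ regret bound at privacy level $\varepsilon$ per round, and a total privacy loss of $T\varepsilon$. If the total is held fixed, the regret bound becomes vacuous. Optimization over such networks has since advanced [5], but protecting a participant for a long time is a separate problem.

Tree aggregation [6, 7] and later methods [8–10] avoid a loss that grows with $T$, but they protect a single cost function. Results that protect a participant's entire data, known as user-level privacy, exploit regularity in time. With identically distributed observations, few participants suffice [11], and estimation keeps improving until $T$ is exponential in $N\varepsilon^2$ [12]. For evolving data, the guarantees of [13, 14] deteriorate with the number of changes.

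In ODO the costs may change in every round, and the usual tools then fail. A whole stream can move the root of an aggregation tree by order $T$, so worst-case calibration needs $N\varepsilon^2$ of order $T$ to give regret $\sqrt T$ per node. Paying only when the action changes does not help enough, because such regret requires order $\sqrt T$ changes [15].

We show that this polynomial price comes from systematic disagreement between nodes, and that variation in time alone does not force it. The contributions are as follows.

- (i) Suppose the nodes observe noisy copies of one arbitrary sequence of bounded convex Lipschitz costs, fixed in advance. In fixed dimension, we obtain regret $\tilde O(N\sqrt{DT})$ with a total privacy budget polylogarithmic in $T$, for every $N$. With polylogarithmically many nodes, a constant total budget suffices (Theorems 1 and 2). To our knowledge, this is the first square-root regret bound with a subpolynomial whole-stream budget for arbitrarily changing costs.
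- (ii) For linear costs on the simplex in $\mathbb R^d$, with $\varepsilon\le1/32$ and $N\varepsilon^2$ above a polylogarithmic threshold, the minimax regret is, up to logarithmic factors,
$$N\Big(\sqrt{DT}+\zeta T\min\Big\{1,\sqrt{d/(N\varepsilon^2)}\Big\}\Big).$$
Thus the term linear in $T$ is proportional to the disagreement $\zeta$ (Corollary 2).
- (iii) Even for identical convex costs, regret $NT^{3/4}$ requires $N\min\{\varepsilon,\varepsilon^2\}=\Omega(d\log T)$ as $T$ grows (Theorem 3).

The main idea is that privacy expenditure can be turned into negative regret. The privacy that a node actually spends in an aggregation tree is governed by the sum of the squared values that it submits. A learner that follows the recent trend at every dyadic time scale gains an amount proportional to essentially the same sum. Hence a sequence that exhausts a small budget has already given the learner enough gain to stop.

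Several supporting ideas come from earlier work. Our alarms follow [6, 7, 13, 14], and our ledger is a privacy filter in the spirit of [16, 17]. Improving a learner by repeatedly combining it with others appears in [18, 19]. Polylogarithmically many expert subscriptions are shown to suffice in [10], and we do not claim as new that our algorithm uses few points. We handle delay by interleaving [20]. The lower bounds use standard techniques of local privacy [21, 22].

Section 2 formulates the problem and Section 3 presents the algorithm. Section 4 proves the results, Section 5 gives an example, and Section 6 concludes.

*Notation.* Let $[n]=\{1,\dots,n\}$ and $\varepsilon_*=\min\{\varepsilon,\varepsilon^2\}$. The letters $c$ and $C$, without node or time indices, denote positive absolute constants. For a sequence $a$ and a set $I$, put $a(I)=\sum_{t\in I}a_t$. A variable $\xi$ is $\sigma$-sub-Gaussian if $\mathbb Ee^{u\xi}\le e^{u^2\sigma^2/2}$ for all $u$. We use the Azuma–Hoeffding inequality in the following form. If the $\xi_k$ are conditionally $\sigma_k$-sub-Gaussian, with $\sigma_k$ predictable and $\sum_k\sigma_k^2\le v$, then for all $\ell>0$,
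$$\mathbb P\Big[\max_n\Big|\sum_{k\le n}\xi_k\Big|>\sqrt{\ell v}\Big]\le2e^{-\ell/2}.\tag{1}$$

## 2. Problem Formulation and Preliminaries

### 2.1. Graph Theory

The nodes $[N]$ communicate over a fixed sequence of digraphs $\mathcal G_t$. They have distinct labels, independent private coins, and public coins independent of the data.

**Assumption 1.** The nodes know $N$ and a *flooding time* $D\ge1$: if all nodes forward what they hear, any message reaches every node within $D$ rounds.

If the union of every $B$ consecutive graphs is strongly connected, as in [1], then $D=NB$ is valid, since each window informs at least one more node. Neither balance nor knowledge of out-degrees is needed.

### 2.2. Differential Privacy

The data of node $i$ is its stream $\mathcal D_i=(f_{i,1},\dots,f_{i,T})$. The *transcript* $Z$ consists of all messages, all actions and the public coins.

**Definition 1.** An algorithm is *$\varepsilon$-DP* if
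$$\mathbb P[Z\in\mathcal Y\mid\mathcal D]\le e^{\varepsilon}\,\mathbb P[Z\in\mathcal Y\mid\mathcal D']$$
for every event $\mathcal Y$ and all datasets $\mathcal D,\mathcal D'$ that differ arbitrarily in the stream of one node.

Here $\varepsilon$ is the total budget for all $T$ rounds. There is no trusted party.

### 2.3. Problem Formulation

In round $t$, node $i$ chooses $x_{i,t}\in X$, observes the function $f_{i,t}$, and then broadcasts. With $f_t=\sum_if_{i,t}$, the regret of node $j$ is
$$R_j(T)=\sum_{t=1}^Tf_t(x_{j,t})-\min_{x\in X}\sum_{t=1}^Tf_t(x).$$

**Assumption 2.** The costs take values in $[0,1]$, and one of the following holds.

(a) $X$ is a closed convex subset of the unit ball of $\mathbb R^d$, and the costs are convex and $1$-Lipschitz.

(b) $X$ is the probability simplex in $\mathbb R^d$, $d\ge2$, and the costs are linear.

**Assumption 3.** The tuples $(f_{1,t},\dots,f_{N,t})$, $t\in[T]$, are independent of each other and of the algorithm's coins. For all $i,j,t,x$,
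$$|\mathbb Ef_{i,t}(x)-\mathbb Ef_{j,t}(x)|\le\zeta.$$
The nodes know $T\ge2$ and $\zeta\in[0,1]$.

No relation between the laws in different rounds is assumed. Every deterministic instance satisfies Assumption 3 with $\zeta=1$. Noisy copies of any one sequence, with independent unbiased noise, satisfy it with $\zeta=0$.

## 3. Differentially Private Distributed Online Algorithm

**Reduction to finitely many actions.** Under Assumption 2(a), let $\Gamma\subseteq X$ be a $1/T$-net of size $M\le(3T)^d$. Under Assumption 2(b), let $\Gamma$ be the $M=d$ vertices. We may assume $M\ge2$ and $T\ge3D$, since our upper bounds are otherwise trivial. Put
$$\ell=100\lceil\log_2(2MNT)\rceil.$$

Cut time into blocks of $3D$ rounds. One copy of the procedure below handles the odd blocks and another handles the even blocks. Each block is one *step* of its copy. After padding with zero costs, each copy has $H$ steps, where $H$ is the least power of two with $H\ge T/(3D)$.

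Until the end of Section 4.2, $t$ indexes steps. For $e\in\Gamma$, let $c_{i,t}(e)$ be the average cost of node $i$ at $e$ during step $t$, and put $c_t=N^{-1}\sum_ic_{i,t}$. A copy produces a public distribution $p_t$ on $\Gamma$, and all nodes play its mean throughout the block.

We use the dyadic subintervals of $[H]$, which form fewer than $\ell$ levels. The *canonical partition* of $[t]$ is its partition into maximal dyadic intervals.

**Polls.** In a *poll of precision $\sigma$*, each node $i$ holds a value $v_i$. It sends $r=\lceil\varepsilon\rceil$ random signs $y\in\{-1,1\}$, each with mean
$$\mu=\frac{v_i}{\sigma\sqrt{Nr}},\qquad\text{clipped so that }|\mu|\le\frac{\min\{\varepsilon,1\}}8.\tag{2}$$
The signs are flooded, and the *result* is their sum multiplied by $\sigma/\sqrt{Nr}$. Without clipping, the result is $N^{-1}\sum_iv_i$ plus a $\sigma$-sub-Gaussian error. The *load* of node $i$ is the sum of $v_i^2/\sigma^2$ over all polls.

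Each node keeps one secret *ledger* $\Lambda_i$ for both copies, initially zero. After sending a sign $y$ with mean $\mu$, it adds $\log(1+\mu y)$ to the ledger. Once $|\Lambda_i|>\varepsilon/4$, it uses $\mu=0$ forever.

**Alarms.** In an *alarm*, each node may raise at most one flag, which carries a label. After step $t$, for each label and each dyadic $J$ ending at $t$, the nodes poll the indicator of having raised that label during $J$, with precision $\ell^{-2}$. The alarm *rings* at the first $t$ at which, for some label, the results over the canonical partition of $[t]$ sum to at least $1/2$. Here and below, ties are broken in a fixed order.

**Layers.** A *layer of scale $\delta$* receives public distributions $q_t$. It selects at most one point $e\in\Gamma$ and outputs
$$q'_t=(1-b_t)q_t+b_t\mathbf 1_e,$$
where $\mathbf 1_e$ is the point mass at $e$. It has a selection phase and a mixing phase, and $b_t=0$ outside the mixing phase.

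*Selection.* A *ticket* is a pair $(e,s)$ with $e\in\Gamma$ and $0\le s<H$. Its path is
$$U_t=\sum_{u=s+1}^t\big(\langle q_u,c_u\rangle-c_u(e)\big),\qquad t\ge s.$$
For real $k\in[0,\ell]$, the ticket *reaches level $k$ by step $t$* if some $u\in[s,t]$ satisfies
$$U_u\ge4k\delta\qquad\text{and}\qquad\min_{s\le u'\le u}U_{u'}\ge4(k-\ell)\delta.\tag{3}$$
Reaching a level implies reaching all lower levels.

The public coins choose $k$ uniformly from $\{0,\dots,\ell-1\}$ and then mark each ticket independently with probability $2^{k-\ell}$. Each node estimates all paths, as described below. When its estimates first show a marked ticket $(e,s)$ reaching level $k+1/2$, it raises a flag labelled $e$. If this alarm rings at step $t_0$ with label $e$, mixing starts at step $t_0+1$.

*Mixing.* Put $a_t=\langle q_t,c_t\rangle-c_t(e)$, and define $a_{i,t}$ in the same way from $c_{i,t}$. Let
$$\beta=\frac{1}{10^{4}\ell^{2}},\qquad\rho=\frac{\beta\delta}{40\ell},\qquad\sigma=\frac{\rho}{10\ell^{3/2}},\qquad\omega^2=8\ell(\zeta^2H^2+\ell H),$$
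$$w(x)=\beta+\min\{1/2,\ \max\{x,0\}/\delta\}.$$

The phase consists of consecutive *legs*. It keeps a public number $\hat S$, initially zero. In a leg that starts after step $s$, set $\hat P_u=0$ for $u\le s$. In step $t$ of this leg, the layer uses
$$b_t=w(\hat S)+\frac{20}{\delta}\sum_{\text{dyadic }J\ni t}\big(\hat P_{t-1}-\hat P_{\min J-1}\big).\tag{4}$$
It then performs four operations.

1. For each dyadic $J$ ending at $t$, the nodes poll $a_i(J\cap(s,t])$ with precision $\sigma$. These are the *tree polls*. Let $\hat P_t$ be the sum of this leg's results over the canonical partition of $[t]$. Intervals ending at or before $s$ contribute zero.
2. If $|\hat P_t|\ge\rho$, the leg ends. The nodes run a fresh *closing poll* of $a_i((s,t])$ with precision $\sigma$, and the result is added to $\hat S$.
3. A node raises a flag in a second alarm, the *stop alarm*, once the vector of all its values in this layer's tree and closing polls has Euclidean norm at least $\delta+\omega$.
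4. Mixing ends permanently if $\hat S\ge\delta/2$, if $\hat S\le-8\ell\delta$, or if the stop alarm rings.

Every $\hat P$ in (4) has absolute value below $\rho$. The second term in (4) is therefore at most $\beta$ in absolute value, and $b_t\in[0,1]$ always.

**Estimating the paths.** The *tracked sequences* are $(c_t(e))_t$ for $e\in\Gamma$, and $(\langle q_t,c_t\rangle)_t$ for the input $q$ of each layer. Each tracked sequence $g$ is the average of local versions $g_i$. There are two options, each with its own smallest scale $\delta_0$.

*Option A.* Each node uses its local versions, and
$$\delta_0=10^4\ell(\sqrt H+\zeta H).$$

*Option B* (for $\zeta>0$). With a sufficiently large absolute constant $C_1$, put
$$\delta_0=10^4\ell\sqrt H+C_1\ell^7\zeta H\sqrt{M/(N\varepsilon_*)},\qquad\kappa=\delta_0/8.$$
Cut the steps into periods of length $\lfloor\delta_0/(16\zeta)\rfloor$. The number $K$ of complete periods is at most $32\zeta H/\delta_0$. After each complete period $I$, do the following for every tracked $g$.

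1. For each multiple $x$ of $\kappa$ in $[0,H]$, poll the indicator of $|g_i(I)-x|\le2\kappa$ with precision $1/\ell$. Take the first $x$ whose result is at least $1/2$, or $x=0$ if there is none.
2. Run a *residual poll* of $g_i(I)-x$ with precision $\kappa/\sqrt{\ell K}$. The public estimate of $g(I)$ is $x$ plus the result.

A node estimates $g([t])$ by adding its own sum over the current period to the public estimates for the completed periods.

```
Algorithm 1 (one copy)
(1) If 8ℓδ₀ > H, output a fixed point mass at every step and stop.
(2) Let m ≥ 0 be the least integer with 16ℓ·2^m·δ₀ ≥ H.
(3) Build a chain of stages of scales 2^m·δ₀, ..., 2δ₀, δ₀.
    Each stage has 1500ℓ² layers, with independent coins.
    The first layer receives a fixed point mass.
    Every other layer receives the output of its predecessor.
(4) for t = 1 to H do
(5)    Evaluate the chain and play the mean of its output p_t.
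(6)    During the next block, run all polls of step t.
(7) end for
```

The polls of one step form three successive batches: tree and grid polls, then closing and residual polls, then alarm polls. Each batch is flooded in $D$ rounds, so line 6 fits in one block.

*Remark 1.* Unlike the method in [1], Algorithm 1 evaluates each disclosed cost on all of $\Gamma$. Its computation and message sizes are polynomial in $M$, $N$, $T$ and $r$. They are thus polynomial in $d$ under Assumption 2(b), and exponential in $d$ under Assumption 2(a). Constants and powers of $\ell$ have not been optimized.

## 4. Main Results

### 4.1. Differential Privacy Analysis

**Theorem 1.** *The two copies of Algorithm 1 together are $\varepsilon$-DP. This holds for all cost streams, without Assumption 3.*

*Proof.* Fix the public coins. All actions and forwarded messages are functions of the record of signs. Given a record, the mean $\mu$ of each sign sent by node $i$ is determined by $\mathcal D_i$ and the earlier signs. That sign has conditional probability $(1+\mu y)/2$. Hence a record with $n$ signs has probability
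$$2^{-n}\prod_ie^{\Lambda_i},$$
where the final ledger $\Lambda_i$ depends only on the record and on $\mathcal D_i$.

By (2), each ledger increment has absolute value at most $2|\mu|\le\varepsilon/4$. The ledger freezes once its absolute value exceeds $\varepsilon/4$, so $|\Lambda_i|\le\varepsilon/2$ always. Replacing $\mathcal D_i$ changes only one factor, by a ratio of at most $e^\varepsilon$. $\square$

### 4.2. Regret Analysis

Assumptions 1–3 hold throughout this subsection. We first study the *ideal run*, in which ledgers are ignored, and later show that it agrees with the real run with high probability. In the ideal run, the entire input sequence of a layer is determined by the data and by coins other than those of that layer. The *error* of a poll is its result minus its conditional mean.

We may assume $8\ell\delta_0\le H$. Then $\delta_0\ge8\ell\delta_0^2/H\ge8\cdot10^8\ell^3$, so $\rho\ge10$ in every layer. There are at most $\ell$ stages and $1500\ell^3$ layers.

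For a leg, or an initial part $(s,t]$ of a leg, define its *energy* by
$$\mathcal E(s,t)=\sum_{\text{dyadic }J}a(J\cap(s,t])^2.$$
If the dyadic interval $I$ is the left half of its parent, write $I'$ for the right half and $m_I\le\ell$ for the number of dyadic intervals strictly containing $I$.

**Lemma 1.** *With probability at least $1-e^{-\ell/4}$, all the following hold in the ideal run of one copy.*

*(a) For each node $i$, tracked sequence $g$ and interval $I$,*
$$|g_i(I)-g(I)|\le\zeta|I|+\sqrt{\ell|I|}.$$

*(b) The absolute error of each poll is at most $\sqrt\ell$ times its precision.*

*(c) In each layer, let $\xi_k$ be the error of the $k$th closing poll and $w_k$ the value of $w(\hat S)$ during the $k$th leg. For every $n$, both $|\sum_{k\le n}\xi_k|$ and $|\sum_{k\le n}w_k\xi_k|$ are at most $\sigma\sqrt{\ell n}$. In Option B, the partial sums of the residual errors of each tracked sequence are at most $\kappa$ in absolute value.*

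*(d) In each layer, let $\xi_I$ be the error of the tree poll of $I$, or zero if there is no such poll. For each initial part $(s,t]$ of a leg,*
$$\Big|\sum_{I\text{ a left half},\ \max I>s}m_I\,\xi_I\,a(I'\cap(s,t])\Big|\le\frac\rho{10}\sqrt{\mathcal E(s,t)}.$$

*Proof.* Each inequality is an application of (1).

For (a), the inputs $q_t$ are determined before the costs of step $t$ are drawn. Thus $g_{i,t}-g_t\in[-1,1]$ has conditional mean in $[-\zeta,\zeta]$. For (b) and (c), poll errors are conditionally sub-Gaussian, and the weights $w_k\in[0,1]$ are predictable.

For (d), fix a layer and a triple $(e,s,t)$. Condition on all data and on the entire input of the layer. The coefficients of the $\xi_I$ are then fixed, and their squares sum to at most $\ell^2\mathcal E(s,t)$. The $\xi_I$ remain conditionally $\sigma$-sub-Gaussian in their order of occurrence, and $\ell^{3/2}\sigma=\rho/10$.

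There are at most $10^5(MNT)^2\ell^4$ inequalities, each failing with probability at most $2e^{-\ell/2}$. The choice of $\ell$ completes the proof. $\square$

The deterministic conclusions of Lemmas 2–5 are asserted on this event, for as long as no clipping has occurred in (2). Each bound on the load up to and including a poll uses only the accuracy of earlier polls. This will let us exclude clipping by induction.

**Lemma 2.** *(a) An alarm can ring only for a label that some node has raised. It rings no later than the step by which all nodes have raised the same label. Its load is at most $\ell^5$ per node.*

*(b) Every node estimates every ticket path with error at most $\delta_0$. In Option B, the estimation has load at most $C(M+\ell^3)\ell^2(\zeta H/\delta_0)^2$ per node.*

*Proof.* (a) The sum tested by the alarm differs from the fraction of nodes that have raised the label by at most $\ell\cdot\ell^{-2}\sqrt\ell<1/2$. A flag enters at most $\ell$ polls and adds $\ell^4$ to the load in each.

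(b) In Option A, Lemma 1(a) bounds the error by $2(\zeta H+\sqrt{\ell H})\le\delta_0$.

In Option B, the same lemma gives $|g_i(I)-g(I)|\le\kappa$ for every subinterval $I$ of a period. For a complete period, all nodes therefore support any grid point within $\kappa$ of $g(I)$, so some result is at least $1/2$. The chosen $x$ has at least one supporter, and hence $|g_i(I)-x|\le4\kappa$ for all $i$.

A node supports at most five grid points. Its load per period and sequence is thus at most $5\ell^2+16\ell K$. Summing and using $K\le K^2$ gives the load bound. By Lemma 1(c), each prefix sum is estimated within $2\kappa$. A path value involves four prefix sums, so its error is at most $8\kappa=\delta_0$. $\square$

The next lemma converts privacy expenditure into gain. Let
$$G_t=\sum_{u\le t}\langle q_u-q'_u,c_u\rangle=\sum_{u\le t}b_ua_u$$
be the gain of a layer over its input. If mixing starts after step $t_0$, put $S_t=a((t_0,t])$.

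**Lemma 3.** *A layer of scale $\delta\ge\delta_0$ has the following properties.*

*(a) $G_t\ge-\delta/(1000\ell)$ for all $t$.*

*(b) If $S_{t_1}\ge\delta-1$ and $S_t\ge-4\ell\delta$ for all $t\in[t_0,t_1]$, then $G_t\ge\delta/10$ for all $t\ge t_1$.*

*(c) Its load is at most $C\ell^9(1+\omega^2/\delta^2)$ per node.*

*Proof.* **Gain within one leg.** Consider an initial part $(s,t]$ of a leg. Let $\tilde a$ equal $a$ on $(s,t]$ and zero elsewhere, and put $P_u=\tilde a([u])$. By Lemma 1(b), $|\hat P_u-P_u|\le\rho/10$ for $u\le t$. Since $|\hat P_{u-1}|<\rho$ and $|a_u|\le1$, we have $|P_u|\le1.2\rho$ throughout the leg. A completed leg has $|P_t|\ge0.9\rho$, so its energy is at least $0.81\rho^2$, by the term $J=[H]$.

Expanding squares gives
$$\sum_u\tilde a_u\sum_{J\ni u}(P_{u-1}-P_{\min J-1})=\frac12\sum_J\Big(\tilde a(J)^2-\sum_{u\in J}\tilde a_u^2\Big)\ge\frac{\mathcal E(s,t)-\ell(t-s)}2.\tag{5}$$

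For $u\in J$, the canonical partition of $[u-1]$ consists of that of $[\min J-1]$ together with the left halves $I$ such that $u\in I'\subsetneq J$. Replacing $P$ by $\hat P$ on the left of (5) therefore adds exactly the sum in Lemma 1(d). That sum is at most $\mathcal E(s,t)/4+\rho^2/100$ in absolute value. By (4), the gain on $(s,t]$ is at least
$$w(\hat S)P_t+\frac{5\mathcal E(s,t)}\delta-\frac{\rho^2}{5\delta}-\frac{10\ell(t-s)}\delta.\tag{6}$$

**Summation over legs.** Let $\Phi(x)=\int_0^xw$. The closing result of a leg is $z=P_t+\xi_k$, and $|z|\le1.3\rho$. Since $w$ is $1/\delta$-Lipschitz,
$$w(\hat S)P_t\ge\Phi(\hat S+z)-\Phi(\hat S)-\frac{\rho^2}\delta-w_k\xi_k.$$
After $n$ legs, Lemma 1(c) gives
$$\sum_{k\le n}w_k\xi_k\le\frac{\rho\sqrt n}{10\ell}\le\frac{n\rho^2}\delta+\frac\delta{400\ell^2}.$$

The terms in $\rho^2/\delta$ total $2.2\rho^2/\delta$ per completed leg, which is at most $3/\delta$ times the energy of that leg. For an unfinished leg, the first and third terms of (6) total at least $-2\rho$.

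Let $\mathcal E_t$ be the total energy of all legs up to step $t$, including an unfinished one. Summing (6) and using $\delta\ge10^4\ell\sqrt H$, we obtain
$$G_t\ge\Phi(\hat S)+\frac{\mathcal E_t}\delta-2\rho-\frac\delta{400\ell^2}-\frac{10\ell H}\delta\ge\Phi(\hat S)+\frac{\mathcal E_t}\delta-\frac{\delta}{10^4\ell}.\tag{7}$$
Once mixing ends, all quantities in (7) stay constant.

**Proof of (a).** The stopping rule gives $\hat S\ge-8\ell\delta-1.3\rho$. Hence $\Phi(\hat S)\ge-9\beta\ell\delta=-9\delta/(10^4\ell)$, and (a) follows from (7).

**Proof of (c).** Let $\mathbf v_i$ be the vector of the values of node $i$ in the tree and closing polls so far, and let $\bar{\mathbf v}$ be the average of these vectors. The polled intervals form at most $\ell$ families of disjoint intervals: one for each dyadic level and one for the closing polls. Lemma 1(a) gives
$$\|\mathbf v_i-\bar{\mathbf v}\|^2\le\ell\cdot8(\zeta^2H^2+\ell H)=\omega^2.\tag{8}$$

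If the stop alarm has not rung by the end of a step, some node has not raised its flag. Then $\|\bar{\mathbf v}\|<\delta+2\omega$. The next step adds at most $\ell$ coordinates to $\bar{\mathbf v}$, each at most $2.4\rho$ in absolute value, which increases its norm by at most $\delta$. Thus $\|\mathbf v_i\|\le2\delta+3\omega$ at all times. Since $\sigma=\delta/(4\cdot10^6\ell^{9/2})$, adding the loads of the two alarms proves (c).

**Proof of (b).** Consider the mixing phase up to step $t_1$, and let $n$ be the number of legs completed by then.

If the stop alarm has rung, some node has raised its flag, and (8) gives $\|\bar{\mathbf v}\|\ge\delta$. The tree polls and the closing polls each contribute at most $\mathcal E_t$ to $\|\bar{\mathbf v}\|^2$. The final energy is therefore at least $\delta^2/2$. If instead $n\rho^2>\delta^2$, the completed legs already have energy at least $0.81\delta^2$. In both cases, (7) and the lower bound on $\Phi$ prove (b).

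Otherwise, Lemma 1(c) gives $|\hat S-S|\le\delta/10$ at every leg end up to $t_1$. So mixing has not ended through $\hat S\le-8\ell\delta$. If it were still running after step $t_1$, we would have
$$\hat S\ge\delta-1-1.2\rho-\delta/10\ge\delta/2,$$
contrary to the stopping rule. Hence it has ended with $\hat S\ge\delta/2$. Then $\Phi(\hat S)\ge\delta/8$, and (7) proves (b). $\square$

For a sequence $q$ of distributions, write
$$\mathrm{Reg}_t(q)=\max_{e\in\Gamma}\sum_{u\le t}\big(\langle q_u,c_u\rangle-c_u(e)\big).$$
For a layer with input $q$ and scale $\delta$, let $\tau$ be the first step with $\mathrm{Reg}_\tau(q)\ge4\ell\delta$. Call the layer *lucky* if there is no such step, or if exactly one marked ticket reaches the chosen level $k$ by step $\tau$ and that ticket also reaches level $k+1$ by step $\tau$.

**Lemma 4.** *Given the data and all preceding layers, a layer is lucky with probability at least $1/(6\ell)$. If it is lucky and $\tau$ exists, then $G_t\ge\delta/10$ for all $t\ge\tau$.*

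*Proof.* Suppose that $\tau$ exists, and let $n_j$ be the number of tickets that reach level $j$ by step $\tau$. Then $n_0\le MH\le2^\ell$. Take $e$ attaining $\mathrm{Reg}_\tau(q)$, and let $s\in[0,\tau]$ minimize the cumulative regret against $e$. The ticket $(e,s)$ reaches level $\ell$, so $n_\ell\ge1$.

Let $j$ be the least positive integer with $n_j\ge2^{\ell-j}$. Then $n_{j-1}\le2^{\ell-j+1}$. With probability $1/\ell$ the coins choose $k=j-1$. In that case the marking probability is $\pi=2^{j-1-\ell}$, and the layer is lucky with probability
$$n_j\pi(1-\pi)^{n_{j-1}-1}\ge\tfrac12(1-\pi)^{1/\pi-1}\ge\tfrac16.$$

Now suppose that the layer is lucky, with ticket $(e,s)$ and path $U$. By Lemma 2(b), a ticket that appears to a node to reach level $k+1/2$ truly reaches level $k$. Hence no other ticket causes a flag by step $\tau$.

Let $t_1\le\tau$ be the step at which $(e,s)$ first reaches level $k+1$. On $[s,t_1]$ we have $U\ge4(k+1-\ell)\delta$. By the first step at which $U\ge(4k+3)\delta$, every node has therefore raised the label $e$. By Lemma 2(a), the alarm rings for $e$ at a step $t_0\ge s$ that is no later than this one. In particular, $U_{t_0}\le(4k+3)\delta+1$.

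Since $S_t=U_t-U_{t_0}$, we get $S_{t_1}\ge\delta-1$ and $S_t\ge-4\ell\delta$ on $[t_0,t_1]$. Lemma 3(b) applies. $\square$

By Lemma 4, the number of lucky layers in a stage stochastically dominates a binomial variable with mean $250\ell$. Chernoff's bound shows that it is at least $125\ell$, except with probability $e^{-30\ell}$.

**Lemma 5.** *If every stage has at least $125\ell$ lucky layers, the output $p$ of the chain satisfies $\mathrm{Reg}_t(p)\le8\ell\delta_0$ for all $t\in[H]$.*

*Proof.* Fix $t$. We show that a stage of scale $\delta$ turns the bound $\mathrm{Reg}_t\le16\ell\delta$ into $\mathrm{Reg}_t\le8\ell\delta$. The first input has regret at most $H\le16\ell2^m\delta_0$, so the lemma follows by induction.

Each layer subtracts its gain $G_t$ from $\mathrm{Reg}_t$. By Lemma 3(a), the increases within a stage total at most $1.5\ell\delta$. If the input of some layer has $\mathrm{Reg}_t<4\ell\delta$, the output of the stage has $\mathrm{Reg}_t\le5.5\ell\delta$.

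Otherwise, $\tau\le t$ in every layer. By Lemma 4, each lucky layer lowers $\mathrm{Reg}_t$ by at least $\delta/10$. The output then has $\mathrm{Reg}_t\le(16+1.5-12.5)\ell\delta=5\ell\delta$. $\square$

**Theorem 2.** *There is an absolute constant $C$ with the following property. Let Assumptions 1–3 hold, and suppose that*
$$N\min\{\varepsilon,\varepsilon^2\}\ge C\ell^{13}.\tag{9}$$
*Then Algorithm 1 with Option A satisfies, for every node $j$,*
$$R_j(T)\le CN\ell^2\big(\sqrt{DT}+\zeta T\big).\tag{10}$$
*Under Assumption 2(b), the option with the smaller $\delta_0$ satisfies*
$$R_j(T)\le CN\Big(\ell^2\sqrt{DT}+\ell^8\zeta T\min\Big\{1,\sqrt{\frac d{N\varepsilon_*}}\Big\}\Big).\tag{11}$$
*Each bound holds with probability at least $1-1/T$, and also in expectation.*

*Proof.* **Total load.** Put $V=N\varepsilon_*/(128\ell)$, and work on the event of Lemma 1 for both copies. In Option A we have $\omega\le\delta_0$, so Lemma 3(c) bounds the total load of a node by $C'\ell^{12}$, with $C'$ absolute.

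In Option B we have $\omega^2/\delta_0^2\le1+8\ell(\zeta H/\delta_0)^2$. Lemmas 2(b) and 3(c) then bound the total load by
$$C'\ell^{12}+C'\ell^{13}M\Big(\frac{\zeta H}{\delta_0}\Big)^2\le C'\ell^{12}+\frac{C'N\varepsilon_*}{C_1^2\ell}.$$
For sufficiently large $C_1$ and $C$, condition (9) makes both bounds at most $V$.

**No clipping.** Suppose that clipping occurs, and consider the first poll at which it does. All earlier polls are unclipped, so the load including this poll is at most $V$. Before clipping, its mean satisfies
$$\mu^2\le\frac V{Nr}\le\frac{\min\{\varepsilon,1\}^2}{64},$$
a contradiction.

**The ledgers.** A ledger increment has conditional mean in $[0,\mu^2]$. Its two possible values differ by at most $2.1|\mu|$, so the centered increment is $\sqrt2|\mu|$-sub-Gaussian. Stop the ledger just before the load would exceed $V$. The stopped process has $\sum\mu^2\le V/N$. By (1), except with probability $2Ne^{-\ell/2}$, every stopped ledger satisfies
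$$|\Lambda_i|\le\frac VN+\sqrt{\frac{2\ell V}N}\le\frac\varepsilon4$$
at all times. On our event the load never exceeds $V$, so the same bound holds without stopping. No ledger freezes, and the real and ideal runs coincide when driven by the same coins.

**Regret.** The total failure probability is at most
$$2e^{-\ell/4}+2\ell e^{-30\ell}+2Ne^{-\ell/2}\le1/T.$$
Outside this event, Lemma 5 bounds the regret of each copy by $8\ell\delta_0$. The same bound is trivial if line 1 of the algorithm applies.

By convexity, playing the mean of $p_t$ costs no more than its average over $p_t$. Restricting the comparator to $\Gamma$ costs at most $N$. Therefore
$$R_j(T)\le2\cdot3D\cdot N\cdot8\ell\delta_0+N.$$
Substituting $\delta_0$ and $H\le2T/(3D)$ gives (10) and (11). Since $R_j(T)\le NT$ always, the failure event adds at most $N$ to the expectation. $\square$

**Corollary 1.** *Let Assumptions 1, 2(a) and 3 hold with $\zeta\le\sqrt{D/T}$. For every $N\ge1$, expected regret $O(N\ell^2\sqrt{DT})$ is attainable with total budget*
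$$\varepsilon=O\Big(\frac{\ell^{13}}N+\sqrt{\frac{\ell^{13}}N}\Big),\qquad\ell=O(d\log T+\log N).$$
*For fixed $\varepsilon$ and sufficiently large $N$, this regret is attainable for every horizon $T\le\exp(c(N\varepsilon_*)^{1/13}/d)$.*

*Proof.* Solve (9) for $\varepsilon$ or for $T$, and apply Theorems 1 and 2. $\square$

### 4.3. Lower Bounds

The following bounds allow arbitrary interaction and unlimited message sizes.

We use the standard product structure of transcripts; see, for example, [21]. Each message or action is generated from one node's data, its coins and the earlier transcript. For any finite family of inputs, the transcript therefore has a density of the form $\prod_ih_i(z,\mathcal D_i)$ with respect to a fixed measure. Consequently, independent streams remain independent given $Z$. Under $\varepsilon$-DP, the posterior-to-prior ratio of each such stream lies in $[e^{-\varepsilon},e^\varepsilon]$.

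**Theorem 3.** *Fix a node $j$.*

*(a) Let $0<\varepsilon\le1/32$, $d\ge2$, $\zeta\in[0,1]$ and $T\ge D$. There is a graph sequence with flooding time $D$ on which every $\varepsilon$-DP algorithm has, for some instance satisfying Assumptions 2(b) and 3,*
$$\mathbb ER_j(T)\ge cN\Big(\sqrt{DT}+\zeta T\min\Big\{1,\sqrt{\frac d{N\varepsilon^2}}\Big\}\Big).$$

*(b) Let $X$ be the unit ball, with any graph sequence and any $\varepsilon>0$. Suppose that an $\varepsilon$-DP algorithm has $\mathbb ER_j(T)\le NT^{3/4}$ on all instances satisfying Assumptions 2(a) and 3 with $\zeta=0$. Then*
$$2N\varepsilon_*\ge\frac d2\log\frac{T^{1/4}}8-\log2.$$

*Proof.* (a) Let the graph be complete in every $D$th round and empty otherwise. It suffices to prove each of the two terms separately. Averaging over the random instances below then yields a deterministic instance.

**The first term.** Put $K=\lfloor T/D\rfloor$ and draw independent uniform signs $s_1,\dots,s_K$. During the $k$th window of $D$ rounds, every node assigns cost $(1-s_k)/2$ to vertex 1 and $(1+s_k)/2$ to all other vertices. The remaining rounds have zero cost.

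Let $u_k\in[-1,1]$ be the window average of $2x_{j,t}(1)-1$. Then
$$R_j(T)=\frac{ND}2\Big(\Big|\sum_ks_k\Big|-\sum_ks_ku_k\Big).$$

If the stream of node $j$ is replaced by zeros, that node learns nothing about $s_k$ before choosing $u_k$. In that experiment, $\sum_ks_ku_k$ has mean zero and second moment at most $K$. The two joint laws of the signs and the transcript have likelihood ratio in $[e^{-\varepsilon},e^\varepsilon]$. Hence, in the original experiment,
$$\mathbb E\sum_ks_ku_k\le(e^\varepsilon-1)\sqrt K\le\sqrt K/16.$$
Since $\mathbb E|\sum_ks_k|\ge\sqrt{K/3}$, the first term follows.

**The second term.** Give node $i$ the time-invariant costs $\zeta(1-W_{i,k})/2$ at the vertices $k\in[d]$, where the $W_{i,k}$ are independent signs. Every realization satisfies Assumption 3. Under $\mathbb P_0$ all signs are uniform. Under $\mathbb P_k$, the $k$th sign of each node instead has mean
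$$\alpha=\min\Big\{\frac12,\sqrt{\frac d{32N\varepsilon^2}}\Big\}.$$

Under any one of these laws, put $\mathbf m_i=\mathbb E[W_i\mid Z]-\mathbb EW_i$. The centered coordinates of $W_i$ are orthogonal and have variance at most one. Bessel's inequality, applied to the posterior-to-prior ratio, gives
$$\|\mathbf m_i\|\le e^\varepsilon-1\le2\varepsilon.$$
The $W_i$ are independent both before and after conditioning on $Z$, so $\mathbb E\langle\mathbf m_i,\mathbf m_{i'}\rangle=0$ for $i\ne i'$. Let $\bar x$ be the time-averaged action of node $j$, and put $\bar W=N^{-1}\sum_iW_i$. Since $\bar x$ is a function of $Z$ and $\|\bar x\|\le1$,
$$\mathbb E\langle\bar x,\bar W-\mathbb E\bar W\rangle\le\mathbb E\Big\|\frac1N\sum_i\mathbf m_i\Big\|\le\frac{2\varepsilon}{\sqrt N}\le\frac\alpha8.\tag{12}$$

The likelihood ratio of the transcript under $\mathbb P_k$ against $\mathbb P_0$ is $\prod_i(1+\alpha\mathbf m_{i,k})$, with $\mathbf m_i$ computed under $\mathbb P_0$. Using $-\log(1+u)\le-u+u^2$ for $|u|\le1/2$ and $\mathbb E_0\mathbf m_i=0$, we get
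$$\frac1d\sum_k\mathrm{KL}(\mathbb P_0^Z\|\mathbb P_k^Z)\le\frac{4N\alpha^2\varepsilon^2}d\le\frac18.$$
Pinsker's inequality gives $d^{-1}\sum_k\mathbb E_k\bar x(k)\le1/d+1/4\le3/4$. Comparing with vertex $k$ and using (12),
$$\frac1d\sum_k\mathbb E_kR_j(T)\ge\frac{N\zeta T}2\Big(\alpha-\frac{3\alpha}4-\frac\alpha8\Big)=\frac{N\zeta T\alpha}{16}.$$

(b) Give all nodes the cost $\|x-\theta\|/2$ in every round. Let $\theta$ range over an $8T^{-1/4}$-separated subset of the ball with at least $(T^{1/4}/8)^d$ points. By convexity, $\mathbb E\|\bar x-\theta\|\le2T^{-1/4}$. By Markov's inequality, the transcript identifies $\theta$ with probability at least $1/2$.

By the product structure, the divergence between the transcripts for two values of $\theta$ is a sum of $N$ divergences between adjacent inputs. Each is at most $\min\{\varepsilon,\varepsilon(e^\varepsilon-1)\}\le2\varepsilon_*$. Fano's inequality gives the claim. $\square$

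**Corollary 2.** *Let $\varepsilon\le1/32$ and $T\ge D$, and let (9) hold. Under Assumptions 1, 2(b) and 3, the minimax expected regret of $\varepsilon$-DP algorithms, in the worst case over costs and graph sequences, equals*
$$N\Big(\sqrt{DT}+\zeta T\min\Big\{1,\sqrt{\frac d{N\varepsilon^2}}\Big\}\Big)$$
*up to a factor polylogarithmic in $dNT$.*

*Proof.* Combine Theorem 1, bound (11) and Theorem 3(a). $\square$

## 5. An Example

Consider the localization problem of [1], with sensors of one type and a moving target. Sensor $i$ observes $h_{i,t}=A\theta_t+\eta_{i,t}$ and has cost
$$f_{i,t}(x)=\tfrac12\|h_{i,t}-Ax\|^2$$
on a compact convex set. Suppose that the noise is bounded, independent across rounds, and has the same law at all sensors. The trajectory $\theta_t$ may be any bounded sequence fixed in advance.

After rescaling, Assumptions 2(a) and 3 hold with $\zeta=0$. For fixed $d$ and $\varepsilon$, polylogarithmically many sensors therefore achieve regret $\tilde O(N\sqrt{DT})$, while each protects its complete measurement history at level $\varepsilon$.

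Cooperation matters even though the expected costs agree, because actions are public. By Theorem 3(b), a node acting alone with a fixed budget cannot guarantee square-root regret for general convex costs. We report no simulations, since the constants in our analysis are too large for experiments of practical size.

## 6. Conclusion

When the nodes face a common environment fixed in advance, square-root regret is compatible with a whole-stream privacy budget polynomial in $d$ and $\log T$, however often the costs change. For linear costs on the simplex, in the regime of Corollary 2, we determined the additional regret caused by disagreement between nodes up to logarithmic factors.

Several questions remain open. The required value of $N\varepsilon_*$ lies between order $d\log T$ and order $\ell^{13}$. For general convex costs, we have neither the sharp coefficient of $\zeta T$ nor an efficient algorithm that uses only subgradients. Our regret analysis also does not cover an adversary who reacts to the transcript.
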